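\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}

\begin{document}

\title[A short proof of a theorem on algebraic Riccati equations]{A short proof of a theorem on algebraic Riccati equations associated with singular $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Lu and Guo proved that the product of the minimal nonnegative solutions of an algebraic Riccati equation and its dual has spectral radius less than one, provided that the coefficients form a regular singular $M$-matrix with one-dimensional null space and the equation is not critical. We give a short self-contained proof. A diagonal shift that does not change either equation makes the $M$-matrix nonsingular, and the iteration that constructs the minimal solutions then yields the result. The regularity assumption is not needed.
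\end{abstract}

\maketitle

\section{Introduction}

Consider the algebraic Riccati equation
\begin{equation}\label{NARE}
XCX-XD-AX+B=0
\end{equation}
and its dual
\begin{equation}\label{dual}
YBY-YA-DY+C=0,
\end{equation}
with unknowns $X\in\mathbb R^{m\times n}$ and $Y\in\mathbb R^{n\times m}$, whose coefficients are the blocks of an $M$-matrix
\begin{equation}\label{Mm}
K=\begin{bmatrix} D & -C\\ -B & A \end{bmatrix},
\qquad D\in\mathbb R^{n\times n},\quad A\in\mathbb R^{m\times m}.
\end{equation}
Guo developed the theory of these equations in \cite{guo01} for $K$ nonsingular or irreducible, and in \cite{guo13} for $K$ singular and reducible.

Inequalities between matrices or vectors, strict or not, are meant to hold in every entry. We write $e$ for the vector of ones and $\rho$ for the spectral radius. An $M$-matrix is a matrix $\sigma I-N$ with $N\ge0$ and $\sigma\ge\rho(N)$. It is nonsingular exactly when $\sigma>\rho(N)$, and its inverse is then nonnegative by the Neumann series. If $N\ge0$ and $Nx<x$ for some $x>0$, then $\rho(N)<1$, because $N$ is a contraction in the norm $\|y\|_x=\max_i|y_i|/x_i$.

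Following \cite{guo13}, we call $K$ regular if $Kx\ge0$ for some $x>0$. It is shown there that regularity ensures the existence of minimal nonnegative solutions $\Phi$ of \eqref{NARE} and $\Psi$ of \eqref{dual}. For singular $K$, the finer results of \cite{guo13} involve the matrices
$$
J=\begin{bmatrix} I_n & 0\\ 0 & -I_m \end{bmatrix},\qquad H=JK,
$$
and the following condition.

\begin{assum}\label{a1}
The null space of $H$, which is also the null space of $K$, is one-dimensional.
\end{assum}

For a singular $M$-matrix $K$, the Perron--Frobenius theorem provides nonzero vectors $u,v\ge0$ with
$$
u^TK=0,\qquad Kv=0,
$$
and Assumption \ref{a1} determines them up to positive factors. For $x\in\mathbb R^{n+m}$ we denote by $x_1\in\mathbb R^n$ and $x_2\in\mathbb R^m$ its upper and lower blocks. The case $u_1^Tv_1=u_2^Tv_2$ is called critical. Lu and Guo \cite[Theorem 2]{lg15} settled \cite[Conjecture 12]{guo13} by proving the next theorem.

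\begin{thm}\label{old}
Suppose that $K$ is a regular singular $M$-matrix, that Assumption \ref{a1} holds, and that $u_1^Tv_1\ne u_2^Tv_2$. Then both $I_m-\Phi\Psi$ and $I_n-\Psi\Phi$ are nonsingular $M$-matrices.
\end{thm}

This was previously known when $K$ is irreducible \cite{gim07}, and when $\Phi$ or $\Psi$ is positive \cite[Proposition 13]{guo13}. The proof in \cite{lg15} has three layers. The first is the construction of $\Phi$ and $\Psi$ by a monotone iteration \cite[Lemma 1 and Theorem 2]{guo13}. The second is the fact that $D-C\Phi$ and $-(A-B\Psi)$ have disjoint spectra. This rests on the location of the eigenvalues of $H$, a passage to the limit in perturbed Riccati equations, and the Jordan form of $H$ \cite[Lemma 5, Theorem 6 and Lemma 8]{guo13}. The third is an invariant subspace argument. Regular singular $M$-matrices are also the subject of the later paper \cite{gl16}; we have not had access to its text, and our comparison is with \cite{lg15}.

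In this note we keep only the first layer, and replace the other two by the solution of one linear system. No earlier result on Riccati equations is used.

\section{The result}

We prove Theorem \ref{old} without the regularity assumption. The idea is that \eqref{NARE} and \eqref{dual} do not change when $D$ and $A$ are replaced by $D+tI$ and $A-tI$, that is, when $K$ is replaced by $K+tJ$. Outside the critical case, a small shift of the right sign turns $K$ into a nonsingular $M$-matrix.

The ingredients are classical. The iteration in the proof, with its bound by a positive vector, is a variant of the one in \cite[Theorem 3.1]{guo01} and \cite[Lemma 1]{guo13}, and the conclusion for nonsingular $K$ is well known. The shift is the matrix counterpart of the exponential change of measure for Markov additive processes \cite{asm03}, and the linear system for $z$ below is a Poisson equation of the kind used in that theory. Our contribution is the observation that this shift reduces Theorem \ref{old} to the nonsingular case. It differs from the rank-one shift of \cite{gim07}, which changes the equation and need not produce an $M$-matrix.

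\begin{thm}\label{main}
Suppose that $K$ is a singular $M$-matrix, that Assumption \ref{a1} holds, and that $u_1^Tv_1\ne u_2^Tv_2$. Then \eqref{NARE} and \eqref{dual} have minimal nonnegative solutions $\Phi$ and $\Psi$, and both $I_m-\Phi\Psi$ and $I_n-\Psi\Phi$ are nonsingular $M$-matrices.
\end{thm}

\begin{proof}
Exchanging the two block rows and the two block columns of $K$ exchanges \eqref{NARE} and \eqref{dual}, so we may assume that $u^TJv=u_1^Tv_1-u_2^Tv_2>0$. Scale $v$ by a positive factor so that $u^TJv=u^Te$. By Assumption \ref{a1} the range of $K$ is $u^\perp$, so there is a vector $z$ with
$$
Kz=e-Jv.
$$
Take $t>0$ with $t\|z\|_\infty<1$ and put $w=v+tz$. Since $Kv=0$ and $v\ge Jv$,
\begin{equation}\label{key}
(K+tJ)w=t(e+tJz)>0,\qquad (K+tI)w=t(e+tz+v-Jv)>0.
\end{equation}
The second inequality gives $w>0$, because $(K+tI)^{-1}$ is nonnegative and has no zero row. Choose $s>0$ so large that $P=(s-t)I_n-D$ and $Q=(s+t)I_m-A$ are nonnegative. The first inequality in \eqref{key} then reads
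\begin{equation}\label{blocks}
Pw_1+Cw_2<sw_1,\qquad Qw_2+Bw_1<sw_2.
\end{equation}

As $XP+QX=2sX-XD-AX$, equation \eqref{NARE} is equivalent to $X=F(X)$, where
$$
F(X)=\frac1{2s}\,(XCX+XP+QX+B).
$$
The map $F$ sends nonnegative matrices to nonnegative matrices and preserves their order. If $X\ge0$ and $Xw_1\le w_2$, then by \eqref{blocks}
\begin{equation}\label{step}
2sF(X)w_1\le X(Pw_1+Cw_2)+(Qw_2+Bw_1)<sXw_1+sw_2\le 2sw_2.
\end{equation}
By induction, the iterates $X_0=0$, $X_{k+1}=F(X_k)$ are nondecreasing, satisfy $X_kw_1\le w_2$, and lie below every nonnegative solution of \eqref{NARE}. They are bounded since $w_1>0$, so they converge to the minimal nonnegative solution $\Phi$, and $\Phi w_1\le w_2$. Now \eqref{step} with $X=\Phi=F(\Phi)$ gives $\Phi w_1<w_2$.

The same argument, with $(P,C,w_1)$ and $(Q,B,w_2)$ exchanged, shows that \eqref{dual} has a minimal nonnegative solution $\Psi$ and that $\Psi w_2<w_1$. Hence
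$$
\Phi\Psi w_2\le\Phi w_1<w_2,\qquad \Psi\Phi w_1\le\Psi w_2<w_1,
$$
and the nonnegative matrices $\Phi\Psi$ and $\Psi\Phi$ have spectral radius less than $1$.
\end{proof}

Theorem \ref{main} covers matrices that Theorem \ref{old} does not. For $m=n=1$, the $M$-matrix
$$
K=\begin{bmatrix} 1&0\\ -1&0\end{bmatrix}
$$
is not regular, but it has rank one, with $u=(1,1)^T$ and $v=(0,1)^T$, so it satisfies the hypotheses of Theorem \ref{main}. Here $\Phi=1$ and $\Psi=0$.

The proof in \cite{lg15} needs to know in advance that one of $D-C\Phi$ and $A-B\Psi$ is nonsingular. Here this is a by-product. If $u_1^Tv_1>u_2^Tv_2$, then \eqref{blocks} gives
$$
(Q+B\Psi)w_2\le Qw_2+Bw_1<sw_2,
$$
so $A-B\Psi=(s+t)I_m-(Q+B\Psi)$ is a nonsingular $M$-matrix. By symmetry, $D-C\Phi$ is a nonsingular $M$-matrix if $u_1^Tv_1<u_2^Tv_2$.

The motivation for Theorem \ref{old} came from the doubling algorithms of \cite{glx06} and \cite{wwl12}. They compute approximations $H_k$ of $\Phi$ and $G_k$ of $\Psi$, and invert $I-H_kG_k$ and $I-G_kH_k$ at each step; see \cite[Theorem 3]{lg15} for their convergence under the hypotheses of Theorem \ref{old}. Under the hypotheses of Theorem \ref{main}, whenever $0\le H_k\le\Phi$ and $0\le G_k\le\Psi$, termwise comparison of Neumann series shows that these inverses exist and satisfy
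$$
0\le(I-H_kG_k)^{-1}\le(I-\Phi\Psi)^{-1},\qquad
0\le(I-G_kH_k)^{-1}\le(I-\Psi\Phi)^{-1}.
$$
This recovers the observation in \cite{lg15} that the matrices to be inverted stay away from singularity.

\end{document}
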